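\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BR}{\mathrm{BR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\reg}{reg}

\title{Competing with the Bayes-Optimal Policy in\\ Combinatorial Gaussian Process Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study combinatorial Gaussian process (GP) semi-bandits with static or i.i.d.\ volatile arms, and compare efficient algorithms with the Bayes-optimal policy on each individual instance. Let $K$ bound the super arm size, $N$ the number of base arms available in a round, and $T$ the horizon. If the eigenvalues of the kernel are bounded away from zero, unmodified GP Thompson sampling has the optimal Bayesian regret up to a factor polynomial in $K\log(NT)$, for every prior mean, feasible family and horizon. GP-UCB and GP-BayesUCB do not have this property. A simple index policy achieves such a guarantee for every kernel, on finite or infinite arm sets, using only the usual optimization oracle. Under a standard complexity assumption, every efficient policy loses a factor polynomial in $K$, already for path problems with independent standard normal edges. The main tool is a lower bound for adaptive Gaussian experiments based on the Schramm--Steif revealment argument.
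\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit, an agent repeatedly picks a feasible set of base arms, called a \emph{super arm}, and sees a noisy reward for each member. Route selection is the standard example, with roads as base arms and routes as super arms. The arms are \emph{volatile} if the available choices change between rounds, as in contextual problems. A GP prior lets observations of one base arm inform the others.

Once the prior is fixed there is a smallest possible Bayesian regret, $\BR^*(T)$. It is the value of a dynamic program that is far too large to solve. The basic question about a practical algorithm is how close it comes to this value.

Building on Srinivas et al.\ (2012), Russo and Van Roy (2014) and Wen et al.\ (2015), Sandberg et al.\ (2025) bound the Bayesian regret of GP-UCB, GP-BayesUCB and GP Thompson sampling (GP-TS) by $\tilde O(K\sqrt{T\gamma_{TK}})$, where $\gamma$ is the maximal information gain. They point out that no general lower bounds are known. Their bound does not reflect the prior mean, the structure of the feasible sets, or how often an arm is available. It also has the same order for all three algorithms, although GP-TS is clearly the best in their experiments.

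Sharper results exist for particular priors. Lai (1987) finds the asymptotics of $\BR^*(T)$ for a fixed finite set of arms, and Atsidakou et al.\ (2023) give related finite-time upper bounds. Scarlett (2018) nearly determines the rate for smooth GPs in one dimension. Iwazaki (2025) and Takeno and Iwazaki (2026) prove $\tilde O(\sqrt T)$ high-probability bounds for smooth stationary kernels. Singhvi et al.\ (2026) treat isotropic linear priors in a high-dimensional limit.

Other work competes with the optimal policy under independent priors. Gittins (1979) solves the discounted single-play problem, and Guha and Munagala (2013) approximate the optimal reward, which does not control the regret. Guha and Munagala (2014) and Sellke and Valiant (2026) compare Thompson sampling with arbitrary policies in terms of the number of suboptimal pulls. Table~\ref{tab} summarizes the differences.

\begin{table}[h]
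\centering\small
\caption{Guarantees for Bayesian bandit algorithms.}\label{tab}
\begin{tabular}{lllll}\toprule
 & Objective & Prior & Super arms & Compared with the optimum\\\midrule
Lai (1987) & regret & regular, finite arms & no & as $T\to\infty$\\
Scarlett (2018) & regret & smooth GP, $d=1$ & no & rate in $T$\\
Sellke and Valiant (2026) & mistakes & independent & no & every instance\\
Sandberg et al.\ (2025) & regret & GP & yes & no\\
This paper & regret & GP & yes & every instance\\\bottomrule
\end{tabular}
\end{table}

With $\Lambda=K\log(2NT)$, our contributions are the following.
\begin{itemize}
\item GP-TS has regret $O(\Lambda^7\tau^{-3}\,\BR^*(T)+1/T)$ whenever the eigenvalues of the kernel are at least $\tau^2$ (Theorem~\ref{thm:ts}). In this class, GP-UCB and GP-BayesUCB can have linear regret while $\BR^*(T)\le T^{2\tau^2}$ (Proposition~\ref{prop}).
\item A new index policy has regret $O(\Lambda^6\,\BR^*(T)+1/T)$ for every kernel (Theorem~\ref{thm:tg}). This determines $\BR^*(T)$ on every instance up to that factor.
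\item A polynomial dependence on $K$ is necessary for all efficient policies, under a standard complexity assumption (Theorem~\ref{thm:hard}).
\end{itemize}

\section{Setup and Algorithms}

\subsection{Problem formulation}

Let $\A$ be a finite or infinite set of base arms, and let $f\sim\mathcal{GP}(\mu,k)$ with measurable $\mu,k$ and $k(a,a)\le1$. In round $t$ the agent is shown a set $\A_t\subseteq\A$ with $|\A_t|\le N$ and a nonempty family $\Sc_t$ of subsets of $\A_t$, each of size at most $K$, where $1\le K\le N$. It selects $\ba_t\in\Sc_t$ and observes $f(a)+\epsilon_{t,a}$ for each $a\in\ba_t$. The noise is i.i.d.\ $\Nc(0,\varsigma^2)$ with $\varsigma>0$.

We assume that the pairs $(\A_t,\Sc_t)$ are i.i.d.\ with an arbitrary law $\D$, independently of $f$ and the noise. This covers static arms, i.i.d.\ contexts and random origin--destination pairs. It is more restrictive than the volatility allowed by Sandberg et al.\ (2025). Only finitely many values of $f$ enter any argument, and they can be generated after the available sets, so we need no regularity of sample paths.

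Functions of base arms extend additively to super arms. For example, $f(\ba)=\sum_{a\in\ba}f(a)$ and $k(a,\ba)=\sum_{e\in\ba}k(a,e)$. Ties are broken by a fixed rule. For a policy $\pi$, define
\[
\BR^\pi(T)=\E\sum_{t=1}^T\Big(\max_{\ba\in\Sc_t}f(\ba)-f(\ba_t)\Big),\qquad \BR^*(T)=\inf_\pi\BR^\pi(T).
\]
The infimum is over all policies that know $\mu,k,\varsigma,\D$ and $T$, with no limit on computation. Throughout,
\[
\Lambda=K\log(2NT),\qquad \delta=(2NT)^{-4},
\]
and $C$ denotes constants that depend only on $\varsigma$.

\subsection{The value of an observation}

Fix one feasible family $\Sc$, and let $\ba^*$ maximize $f$ over it. Two quantities replace the information gain in our analysis:
\begin{equation}\label{eq:rg}
r=\E\big[f(\ba^*)-\mu(\ba^*)\big],\qquad g(a)=\E\big[(f(a)-\mu(a))\,k(a,\ba^*)\big].
\end{equation}
The first is the expected regret of one round of Thompson sampling. The second is nonnegative, and it is the rate at which $r$ decreases per unit of precision in an observation of $a$ (see Lemma~\ref{lem:exp}).

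\subsection{Algorithms}

Let $\mu_{t-1}$ and $k_{t-1}$ be the posterior mean and covariance at the start of round $t$. Each algorithm assigns an index $U_t(a)$ to the available base arms and calls an oracle that maximizes $U_t(\ba)$ over $\Sc_t$.

\emph{GP-TS} takes $U_t$ to be a joint sample from $\mathcal{GP}(\mu_{t-1},k_{t-1})$. \emph{GP-UCB} and \emph{GP-BayesUCB} take $U_t(a)=\mu_{t-1}(a)+\sqrt{\beta_tk_{t-1}(a,a)}$, with different schedules $\beta_t$.

We also introduce \emph{GP-TG} (Thompson gradient):
\[
U_t(a)=\mu_{t-1}(a)+\frac{t}{\varsigma^2}\,\bar g_t(a),\qquad
\bar g_t(a)=\E_{\Sc,\hat f}\big[(\hat f(a)-\mu_{t-1}(a))\,k_{t-1}(a,\hat\ba)\big].
\]
Here $\Sc$ is a fresh draw from $\D$, $\hat f$ is a posterior sample, and $\hat\ba$ maximizes $\hat f$ over $\Sc$. Thus $\bar g_t$ is $g$ for the current posterior, averaged over $\D$. A Monte Carlo estimate costs one oracle call per sample. The form of the index follows the online knowledge gradient of Ryzhov et al.\ (2012), with a different measure of the value of an observation.

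\section{Regret Analysis}

To compete with $\BR^*$ we need a lower bound that applies to every policy. The obstacle is adaptivity: early observations can direct a policy to base arms that looked worthless at the start. Our main lemma says that pricing every observation at its \emph{initial} value $g(a)$ loses only a factor $O(\Lambda^2)$.

\begin{lemma}[Adaptive experiments]\label{lem:key}
Fix $\Sc$, and let $r,g$ be as in \eqref{eq:rg}. Suppose that a procedure makes a bounded number of noisy observations at adaptively chosen base arms $a_1,a_2,\ldots\in\A$, and then selects $\bb\in\Sc$. Then
\[
r\le C\Lambda^2\Big(\E\big[f(\ba^*)-f(\bb)\big]+\varsigma^{-2}\,\E\sum_jg(a_j)+\delta\Big).
\]
\end{lemma}

The proof expands the optimal super arm in Hermite polynomials of $f$. A surface area estimate controls the high frequencies, as in Klivans et al.\ (2008). For the low frequencies, we adapt the argument of Schramm and Steif (2010) from decision trees to noisy linear measurements. All proofs are in Appendix~\ref{app}.

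\subsection{Nondegenerate kernels}

\begin{assumption}\label{ass}
For some $\tau\in(0,1]$, every Gram matrix of $k$ on distinct base arms has all eigenvalues at least $\tau^2$.
\end{assumption}

This holds for independent priors with variances at least $\tau^2$, and for any kernel with a nugget term $\tau^2\one\{a=a'\}$. Large eigenvalues and long-range correlations are allowed.

It also holds for graph Mat\'ern kernels (Borovitskiy et al., 2021), with $\tau$ depending on the hyperparameters and the norm of the Laplacian but not otherwise on the size of the graph. By the Schur product theorem, it then holds for the navigation kernel $k_G\cdot k_f+k_f'$ of Sandberg et al.\ (2025) with fixed edge features.

\begin{theorem}[GP-TS is competitive]\label{thm:ts}
Under Assumption~\ref{ass}, for every $\mu$, $\D$ and $T$,
\[
\BR^{\text{\rm GP-TS}}(T)\le C\Lambda^7\tau^{-3}\,\BR^*(T)+C/T.
\]
\end{theorem}

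GP-TS knows neither $\D$ nor $T$. Nevertheless, for fixed $K$ and $\tau$, no policy designed for the instance improves on it by more than a polylogarithmic factor, apart from the additive $C/T$.

The proof compares GP-TS with a copy of the optimal policy that receives only a small fraction of its feedback. By Lemma~\ref{lem:key}, the copy can be far ahead only if it has made valuable observations that GP-TS has not. We show that such an advantage is used up quickly.

\subsection{Arbitrary kernels}

\begin{theorem}[GP-TG is competitive]\label{thm:tg}
For every $\mu$, $k$, $\D$ and $T$,
\[
\BR^{\text{\rm GP-TG}}(T)\le C\Lambda^6\,\BR^*(T)+C/T.
\]
The bound still holds when $\bar g_t$ is estimated from a number of samples polynomial in $N$ and $T$.
\end{theorem}

Given a sampler for $\D$, GP-TG therefore needs polynomial time and polynomially many oracle calls, even when there are exponentially many super arms. Read in reverse, the theorem is a lower bound on $\BR^*(T)$ for every GP prior. This lower bound can be evaluated by simulating GP-TG, and it is tight up to the factor $C\Lambda^6$ and the additive term.

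\section{Limits of the Guarantees}

Theorem~\ref{thm:ts} extends neither to the two optimistic algorithms nor to all kernels. The second example below is of the informative-action type used by Russo and Van Roy (2018).

\begin{proposition}\label{prop}
For all large $T$ there are static instances with $K=\varsigma=1$ and the following properties.
\begin{enumerate}
\item[(i)] For any fixed $\tau\in(0,1]$, Assumption~\ref{ass} holds, $N=T+1$ and $\BR^*(T)\le T^{2\tau^2}$. GP-UCB and GP-BayesUCB, with the schedules in the finite-arm theorem of Sandberg et al.\ (2025), have regret at least $T/5$.
\item[(ii)] The kernel has rank one, $N=3$ and $\BR^*(T)=O(T^{1/4}\sqrt{\log T})$. GP-TS has regret $\Omega(\sqrt T)$.
\end{enumerate}
\end{proposition}

The polynomial dependence on $K$ in both theorems has a computational cause.

\begin{theorem}[A power of $K$ is necessary]\label{thm:hard}
Consider finite instances in which the $f(a)$ are i.i.d.\ $\Nc(0,1)$, $\varsigma=1$, and each $\Sc_t$ is the set of source--sink paths of a directed acyclic graph drawn uniformly from a given list. Suppose that a policy runs in time polynomial in $T$ and the size of the instance and that, for some constants $c,\varepsilon>0$, it satisfies
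\[
\BR(T)\le cK^{1/2-\varepsilon}\log^c(2|\A|T)\,\big(\BR^*(T)+1\big)
\]
on all these instances. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$.
\end{theorem}

Here posterior inference and path optimization are both easy. The hard part is choosing a small set of roads to learn that serves most future trips. The reduction follows the label cover reductions for network design (Dodis and Khanna, 1999).

\section{Conclusion}

Up to logarithmic factors, and under the stated complexity assumption, the best ratio to the Bayes-optimal regret that an efficient policy can guarantee in this model is $K^{\Theta(1)}$. GP-TS has such a ratio for nondegenerate kernels, and GP-TG has one for all kernels. We have not determined the exponent, which lies between $1/2$ and $6$, and our constants are too large for numerical use. Availability that is not i.i.d.\ also remains open.

\section*{References}
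{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy (1998). Proof verification and the hardness of approximation problems. \emph{J.~ACM}.

A.~Atsidakou, B.~Kveton, S.~Katariya, C.~Caramanis, S.~Sanghavi (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.

V.~Borovitskiy et al.\ (2021). Mat\'ern Gaussian processes on graphs. \emph{AISTATS}.

V.~Chernozhukov, D.~Chetverikov, K.~Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab.\ Theory Related Fields}.

Y.~Dodis, S.~Khanna (1999). Designing networks with bounded pairwise distance. \emph{STOC}.

U.~Feige (1998). A threshold of $\ln n$ for approximating set cover. \emph{J.~ACM}.

J.~Gittins (1979). Bandit processes and dynamic allocation indices. \emph{J.~R.\ Stat.\ Soc.~B}.

S.~Guha, K.~Munagala (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.

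S.~Guha, K.~Munagala (2014). Stochastic regret minimization via Thompson sampling. \emph{COLT}.

S.~Iwazaki (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.

A.~Klivans, R.~O'Donnell, R.~Servedio (2008). Learning geometric concepts via Gaussian surface area. \emph{FOCS}.

T.~L.~Lai (1987). Adaptive treatment allocation and the multi-armed bandit problem. \emph{Ann.\ Statist.}

F.~Nazarov (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. \emph{Geometric Aspects of Functional Analysis}.

G.~Pisier (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Probability and Analysis}.

R.~Raz (1998). A parallel repetition theorem. \emph{SIAM J.\ Comput.}

D.~Russo, B.~Van Roy (2014). Learning to optimize via posterior sampling. \emph{Math.\ Oper.\ Res.}

D.~Russo, B.~Van Roy (2018). Learning to optimize via information-directed sampling. \emph{Oper.\ Res.}

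I.~Ryzhov, W.~Powell, P.~Frazier (2012). The knowledge gradient algorithm for a general class of online learning problems. \emph{Oper.\ Res.}

J.~Sandberg, N.~{\AA}kerblom, M.~Haghir Chehreghani (2025). Bayesian analysis of combinatorial Gaussian process bandits. \emph{ICLR}. arXiv:2312.12676.

J.~Scarlett (2018). Tight regret bounds for Bayesian optimization in one dimension. \emph{ICML}.

I.~J.~Schoenberg (1938). Metric spaces and positive definite functions. \emph{Trans.\ Amer.\ Math.\ Soc.}

O.~Schramm, J.~Steif (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann.\ of Math.}

M.~Sellke, G.~Valiant (2026). Thompson sampling is 2-competitive for mistakes. Preprint.

P.~Singhvi, Y.~Zou, A.~Bhattacharjee (2026). Exact Bayes regret and asymptotic optimality in high-dimensional Gaussian bandits. arXiv:2609.28718.

N.~Srinivas, A.~Krause, S.~Kakade, M.~Seeger (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. \emph{IEEE Trans.\ Inf.\ Theory}.

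S.~Takeno, S.~Iwazaki (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.

Z.~Wen, B.~Kveton, A.~Ashkan (2015). Efficient learning in large-scale combinatorial semi-bandits. \emph{ICML}.
\par}

\appendix
\section{Proofs}\label{app}

Dividing all rewards by $\varsigma$, we assume that the noise variance is $1$ and that $k(a,a)\le v:=\max(1,\varsigma^{-2})$. Assumption~\ref{ass} then holds with $\tau\min(1,1/\varsigma)$, which we again call $\tau$. Put
\[
n=(N+1)^K,\qquad D=2K\sqrt v,\qquad R=1+\sqrt{2\log(n^2D/\delta)},\qquad Q=2^{26}R^4 .
\]
Every feasible family has at most $n$ members. Also $2\le R\le C\sqrt\Lambda$, $Q\le C\Lambda^2$ and $KQT\delta\le C/T$.

We write $\bar\Phi$ for the standard normal tail. For $Z\sim\Nc(0,1)$ and $u\ge0$ we use $\E(Z-u)_+\le e^{-u^2/2}$.

\subsection{A single decision}

This subsection applies to any GP with variances at most $v$, and hence to every posterior. Index the members of $\Sc$ by $i$ and write their values as
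\[
F_i(z)=b_i+\langle x_i,z\rangle,
\]
where $z$ is a standard Gaussian vector that is an affine function of finitely many values of $f$. Put $x_{ij}=x_i-x_j$, so that $\|x_{ij}\|\le D$. Let $F=\max_iF_i$, let $i^*$ be the maximizer, and let $X(z)=x_{i^*}$, which equals $\nabla F(z)$ almost everywhere.

For a random index $I$, with arbitrary dependence on $z$, let $\reg(I)=\E[F(z)-F_I(z)]$. Let the index $0$ maximize $b_i$, and let $\rho=\reg(0)$. Then
\[
r=\E\langle z,X\rangle=\E F-\E b_{i^*}\ge\rho .
\]
Summing the excesses $(\langle z,x_{ij}\rangle-R\|x_{ij}\|)_+$ over all pairs shows that, for any random indices $I,J$,
\begin{equation}\label{eq:union}
\E\langle z,x_I-x_J\rangle\le R\,\E\|x_I-x_J\|+\delta .
\end{equation}

The first lemma uses the anti-concentration argument of Nazarov (2003) and Chernozhukov et al.\ (2015).

\begin{lemma}\label{lem:anti}
For every random index $I$,
\[
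\E\|x_I-x_0\|\le3R\,(\reg(I)+\rho+\delta),\qquad \E[b_0-b_I]\le4R^2(\reg(I)+\rho+\delta).
\]
Moreover, $r\le4R^2(\rho+\delta)$.
\end{lemma}

\begin{proof}
Let $\eta=1/(3R)$ and $Y_s=\max_i(F_i-F_0+s\|x_{i0}\|)\ge0$, so that $\E Y_0=\rho$. We first show that $\E Y_\eta\le2\rho+\delta$.

Fix $u>0$. For each $i$ with $x_{i0}\ne0$, put
\[
Z_i=\langle x_{i0},z\rangle/\|x_{i0}\|,\qquad h_i=(u+b_0-b_i)/\|x_{i0}\|.
\]
Let $E_i$ be the event that $i$ is the first maximizer of $Z_j-h_j$ among these indices. Then
\[
\Pb(Y_s>u)=\sum_i\Pb(E_i,\ Z_i>h_i-s).
\]
Moving $z$ in the direction $x_{i0}$ increases $Z_i$ at least as fast as any $Z_j$. Hence, given the component of $z$ orthogonal to $x_{i0}$, the event $E_i$ has the form $\{Z_i>c\}$ up to a null set, with $c\in[-\infty,\infty]$.

The normal hazard rate at $h$ is at most $1+h_+$. So if $h_i\le R$, then $\bar\Phi(h_i-\eta)\le e^{\eta(R+1)}\bar\Phi(h_i)\le2\bar\Phi(h_i)$. Treating $c\ge h_i$ and $c<h_i$ separately gives
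\[
\Pb(E_i,\ Z_i>h_i-\eta)\le2\,\Pb(E_i,\ Z_i>h_i).
\]
If $h_i>R$, the left side is at most $\bar\Phi(h_i-1)$. Summing over $i$ and integrating over $u$, we get
\[
\E Y_\eta\le2\rho+nD\int_R^\infty\bar\Phi(h-1)\,dh\le2\rho+\delta .
\]

On the other hand, $\E Y_\eta\ge\rho-\reg(I)+\eta\,\E\|x_I-x_0\|$. This proves the first claim. The other two follow from it, from \eqref{eq:union}, and from the identities $\E[b_0-b_I]=\reg(I)-\rho+\E\langle z,x_I-x_0\rangle$ and $r=\E\langle z,x_{i^*}-x_0\rangle$.
\end{proof}

The full-dimensional cells on which $F$ is affine form a polyhedral partition. For adjacent cells $i,j$, let $\mathsf m_{ij}$ be surface measure on their common facet, divided by $\|x_{ij}\|$. Across this facet $X$ jumps by $x_{ij}$, and the unit normal is $x_{ij}/\|x_{ij}\|$. The distributional derivative of $X$ is therefore $\sum_{i<j}x_{ij}x_{ij}^\top\mathsf m_{ij}$. For a Gaussian density $q$, define
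\[
\nu_{ij}(q)=\int q\,d\mathsf m_{ij},\qquad H(q)=\sum_{i<j}\nu_{ij}(q)\,x_{ij}x_{ij}^\top\succeq0 .
\]
We omit $q$ when it is standard. If $z$ has density $q=\Nc(m,\Omega)$, integration by parts gives
\begin{equation}\label{eq:stein}
\E\big[(z-m)X(z)^\top\big]=\Omega H(q).
\end{equation}
In particular $r=\tr H$, and the corresponding quantity under $q$ is $\tr(\Omega H(q))$.

The next lemma is the Maurey--Pisier rotation argument (Pisier, 1986).

\begin{lemma}\label{lem:path}
Let $(z_s)_{s\in[0,1]}$ be a random $C^1$ path. Suppose that each $z_s$ has Gaussian density $q$, and that $\dot z_s\sim\Nc(0,W)$ is independent of $z_s$. Then
\[
\E\|X(z_1)-X(z_0)\|\le\sqrt{\tr(WH(q))\,\tr H(q)} .
\]
\end{lemma}

\begin{proof}
Convolve $X$ with a narrow Gaussian density $\phi$ and integrate the derivative along the path. By independence, the expected norm of the increment of $X*\phi$ is at most
\[
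\sum_{i<j}\nu_{ij}(q*\phi)\,\|x_{ij}\|\,(x_{ij}^\top Wx_{ij})^{1/2}.
\]
Let the width of $\phi$ tend to zero, using dominated convergence on both sides, and apply the Cauchy--Schwarz inequality.
\end{proof}

Now consider a procedure as in Lemma~\ref{lem:key}. Let $\G$ be the $\sigma$-field generated by its observations and its independent internal randomness. Put $c_a=\mathrm{Cov}(z,f(a))$. Let $\Gamma$ be the matrix with columns $c_{a_j}$, and let $\mathbf K=(k(a_j,a_l))_{j,l}$. Adaptive selection does not change the posterior formulas, so given $\G$ the vector $z$ has law $q=\Nc(m,\Omega)$, where
\begin{equation}\label{eq:post}
I-\Omega=\Gamma(\mathbf K+I)^{-1}\Gamma^\top .
\end{equation}
Since $\mathbf K\succeq\Gamma^\top\Gamma$, we have $(I+\Gamma\Gamma^\top)^{-1}\preceq\Omega\preceq I$. Thus $\Omega$ is bounded below by a deterministic positive multiple of $I$. Define
\[
M=I-\E\Omega,\qquad r'=\E\tr(\Omega H(q)).
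\]
So $r'$ is the expected value of $r$ after the experiment.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(i)] $g(a)=c_a^\top Hc_a\ge0$, and $\tr(MH)\le\E\sum_jg(a_j)$.
\item[(ii)] $\E H(q)=H$.
\item[(iii)] If the procedure observes each member of a fixed set $\ba$ once, with $|\ba|\le K$, then $r'\le r-g(\ba)/(1+vK)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E[f(a)-\mu(a)\mid z]=\langle c_a,z\rangle$ and $k(a,\ba^*)=\langle c_a,X\rangle$. The formula for $g$ now follows from \eqref{eq:stein}. The inequality follows from $I-\Omega\preceq\Gamma\Gamma^\top$.

(ii) The function $\E q(\cdot)$ is a density of $z$, and it is continuous by bounded convergence. It therefore equals the standard density everywhere, including on the facets. Integrate against $\mathsf m_{ij}$.

(iii) Here $\Omega$ is deterministic, so $r'=\tr(\Omega H)$ by (ii). Since $\mathbf K\preceq vKI$, \eqref{eq:post} gives $I-\Omega\succeq\Gamma\Gamma^\top/(1+vK)$.
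\end{proof}

Choose orthonormal coordinates in which $M$ is diagonal, with entries $\lambda_j\ge0$. Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials in these coordinates, and write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. The following is a Gaussian form of the argument of Schramm and Steif (2010).

\begin{lemma}\label{lem:ss}
If $h=\sum_{|\alpha|=l}\hat h_\alpha\mathrm{He}_\alpha(z)$, with $l\ge1$ and vector coefficients $\hat h_\alpha$, then
\[
\|\E[h\mid\G]\|_2^2\le\sum_{|\alpha|=l}\langle\alpha,\lambda\rangle\,\|\hat h_\alpha\|^2 .
\]
\end{lemma}

\begin{proof}
It suffices to treat scalar $h$. Write its degree-$l$ monomials as $\langle A,z^{\otimes l}\rangle/\sqrt{l!}$, with $A$ a symmetric tensor. Then $\hat h_\alpha^2$ is the sum of the squared entries of $A$ whose indices have multiplicities $\alpha$. In particular $\E h^2=\|A\|^2$.

Given $\G$, write $z=m+\Omega^{1/2}\zeta$ with $\zeta$ standard. As a polynomial in $\zeta$, $h$ has leading tensor $(\Omega^{1/2})^{\otimes l}A$. Its Hermite components of degrees $0$ and $l$ are orthogonal, so
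\[
\E[h^2\mid\G]\ge\E[h\mid\G]^2+\langle A,\Omega^{\otimes l}A\rangle .
\]
Taking expectations gives $\|\E[h\mid\G]\|_2^2\le\E\langle A,(I-\Omega^{\otimes l})A\rangle$.

The eigenvalues of $\Omega$ lie in $[0,1]$, and $1-\prod_p\omega_p\le\sum_p(1-\omega_p)$ for such numbers. Hence
\[
I-\Omega^{\otimes l}\preceq\sum_{p=1}^lI^{\otimes(p-1)}\otimes(I-\Omega)\otimes I^{\otimes(l-p)} .
\]
The right side is linear in $I-\Omega$, so taking expectations replaces $I-\Omega$ by $M$. The resulting diagonal operator multiplies an entry with multiplicities $\alpha$ by $\langle\alpha,\lambda\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We prove that
\begin{equation}\label{eq:key}
r\le Q\Big(\reg(\bb)+\E\sum_jg(a_j)+\delta\Big).
\end{equation}
We may assume $r\ge2\delta$. Let $X'$ be an independent copy of $X$, and put $V=\E\|X-X'\|$. Since $r=\E\langle z,X-X'\rangle$, \eqref{eq:union} gives $V\ge r/(2R)$.

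The square root of a Euclidean metric embeds isometrically in Hilbert space (Schoenberg, 1938). So there are vectors $\psi_i$ with $\|\psi_i-\psi_j\|^2=\|x_{ij}\|$. Let
\[
h(z)=\psi_{i^*}-\E\psi_{i^*}=\sum_{\alpha\ne0}\hat h_\alpha\mathrm{He}_\alpha(z),
\]
so that $\|h\|_2^2=V/2$. Put
\[
p=2^{11}R^2,\qquad G=I/p+16pM,\qquad w_\alpha=\sum_j\alpha_jG_{jj}.
\]
Split $h=h^{\rm lo}+h^{\rm hi}$, where $h^{\rm lo}$ collects the terms with $w_\alpha\le1$. We bound three quantities.

\emph{Residual uncertainty.} Let $z''$ be a conditionally independent copy of $z$ given $\G$. Apply Lemma~\ref{lem:path} conditionally to
\[
z_s=m+\cos(\pi s/2)(z-m)+\sin(\pi s/2)(z''-m),
\]
for which $W=\pi^2\Omega/4$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:exp}(ii) give
\[
\|h-\E[h\mid\G]\|_2^2=\tfrac12\E\|X(z)-X(z'')\|\le\sqrt{rr'} .
\]

\emph{Low frequencies.} If $w_\alpha\le1$, then $|\alpha|\le p$ and $\langle\alpha,\lambda\rangle\le1/(16p)$. Apply Lemma~\ref{lem:ss} to the component $h_l^{\rm lo}$ of each degree $l$:
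\[
\|\E[h^{\rm lo}\mid\G]\|_2\le\sum_{1\le l\le p}\frac{\|h^{\rm lo}_l\|_2}{4\sqrt p}\le\frac{\|h\|_2}4 .
\]

\emph{High frequencies.} Let $\Theta$ be diagonal with $\Theta_{jj}\in[0,\pi/2)$ and $\cos\Theta_{jj}=e^{-G_{jj}}$. Since $\cos\theta\le e^{-\theta^2/2}$ on this interval, $\Theta^2\preceq2G$. Take $z_s=\cos(s\Theta)z+\sin(s\Theta)\zeta$ with an independent standard $\zeta$, so that $W=\Theta^2$. Mehler's formula and Lemma~\ref{lem:path} give
\[
\|h^{\rm hi}\|_2^2\le2\sum_\alpha(1-e^{-w_\alpha})\|\hat h_\alpha\|^2=\E\|X(z_1)-X(z_0)\|\le\sqrt{2r\tr(GH)} .
\]

By the triangle inequality, $\frac34\|h\|_2\le\|h-\E[h\mid\G]\|_2+\|h^{\rm hi}\|_2$. Squaring twice yields
\[
\frac{r^2}{4R^2}\le V^2\le128\,r\big(r'+2r/p+32p\tr(MH)\big).
\]
By the choice of $p$, this implies $r\le2^{10}R^2r'+2^{26}R^4\tr(MH)$.

Given $\G$, the regret of $\bb$ is at least that of the super arm with the largest posterior mean. Lemma~\ref{lem:anti}, applied to the posterior, therefore gives $r'\le4R^2(\reg(\bb)+\delta)$. Together with Lemma~\ref{lem:exp}(i), this proves \eqref{eq:key}.
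\end{proof}

\subsection{Nondegenerate kernels}

Fix the whole availability sequence and restrict $f$ to the finite set $\bigcup_{t\le T}\A_t$. Let $P\preceq\tau^{-2}I$ be the prior precision matrix. Let $n_t(a)$ count the observations of $a$ before round $t$, and put $\mathbf N_t=\mathrm{diag}(n_t)$. The posterior covariance at the start of round $t$ is $\Sigma_t=(P+\mathbf N_t)^{-1}$. We write $\one_a$ and $\one_\ba$ for indicator vectors.

The following deterministic lemma limits the total future value of one missed observation.

\begin{lemma}\label{lem:future}
For every sequence of super arms, every $s\le T$ and every base arm $a$,
\[
\sum_{t=s}^T\sum_{e\in\ba_t}\Sigma_t(a,e)^2\sqrt{\tau^{-2}+n_t(e)}\le\frac{CK\log^2(2T)}{\tau^2\sqrt{1+n_s(a)}} .
\]
\end{lemma}

\begin{proof}
Note that $\Sigma_s(a,a)\le v/(1+n_s(a))$. Bound the square root by $\tau^{-1}+\sqrt{n_t(e)}$.

The posterior update gives
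\[
\sum_{e\in\ba_t}\Sigma_t(a,e)^2\le(1+vK)\big(\Sigma_t(a,a)-\Sigma_{t+1}(a,a)\big).
\]
So the terms with $\tau^{-1}$ sum to at most $(1+vK)\Sigma_s(a,a)/\tau$.

For the other terms, put $u_t=P\Sigma_t\one_a$. The identity $(P+\mathbf N_t)\Sigma_t=I$ gives $n_t(e)\Sigma_t(a,e)=\one\{e=a\}-u_t(e)$. Over the rounds in which $e$ is played, $n_t(e)$ takes distinct integer values that are at least $n_s(e)$. Hence these terms sum to at most
\[
\sum_{t=s}^T\sum_{\substack{e\in\ba_t\\ n_t(e)\ge1}}\frac{2\big(\one\{e=a\}+u_t(e)^2\big)}{n_t(e)^{3/2}}
\le\frac{10}{\sqrt{1+n_s(a)}}+6\sum_e\max_{s\le t\le T}u_t(e)^2 .
\]

We bound the last sum by the Rademacher--Menshov method. For this step only, set $\Sigma_t=0$ and $u_t=0$ when $t>T$. For $t<t'$, the matrix $\Delta=\Sigma_t-\Sigma_{t'}$ satisfies $0\preceq\Delta\preceq P^{-1}$. So $\Delta P\Delta\preceq\Delta$, and
\[
\|u_t-u_{t'}\|^2\le\tau^{-2}\big(\Sigma_t(a,a)-\Sigma_{t'}(a,a)\big).
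\]
Let $J=\lceil\log_2T\rceil$. Each $u_t=u_t-u_{s+2^J}$ is a sum of at most $J+1$ increments over dyadic subintervals of $[s,s+2^J]$. For each of the $J+1$ interval lengths, the squared norms of the increments sum to at most $\tau^{-2}\Sigma_s(a,a)$. The Cauchy--Schwarz inequality now gives
\[
\sum_e\max_{s\le t\le T}u_t(e)^2\le(J+1)^2\tau^{-2}\Sigma_s(a,a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ts}]
Fix a policy $\pi$ with finite regret, and a number $L\ge1$ to be chosen below.

\emph{Step 1: a slowed copy of $\pi$.} Let $\xi_t$ be independent Bernoulli$(1/L)$ coins. In round $t$, show $(\A_t,\Sc_t)$ to a copy of $\pi$ and let $\bb_t$ be its proposal. If $\xi_t=1$, the copy observes $f$ on $\bb_t$ with its own independent noise and keeps the round in its history. Otherwise it forgets the round. GP-TS selects $\ba_t$ and is unaffected by the copy.

Let $\Rc=\BR^{\text{GP-TS}}(T)$, and let $\Rc'$ be the total expected regret of all $T$ proposals. The availability is i.i.d., so given the coins, the retained rounds form an ordinary run of $\pi$ of length at most $T$. Each $\xi_t$ is independent of the regret of $\bb_t$. Therefore
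\begin{equation}\label{eq:slow}
\Rc'\le L\,\BR^\pi(T).
\end{equation}

\emph{Step 2: applying Lemma~\ref{lem:key}.} Let $\F_t$ be generated by the entire availability sequence and the history of GP-TS before round $t$. Let $r_t,g_t$ be the quantities \eqref{eq:rg} for $\Sc_t$ and the posterior given $\F_t$. Then $\Rc=\sum_t\E r_t$.

Conditionally on $\F_t$, the copy performs an adaptive experiment and then selects $\bb_t$. Also, $\xi_s$ is independent of $(\bb_s,\F_t)$. Summing \eqref{eq:key} over $t$ gives
\begin{equation}\label{eq:sum}
\Rc\le Q\Big(\Rc'+T\delta+\frac1L\sum_{s<t\le T}\E g_t(\bb_s)\Big).
\end{equation}
We use $g_t(\bb_s)\le g_t(\ba_s)+g_t(\bb_s\setminus\ba_s)$. Take $z=\Sigma_t^{-1/2}(f-\mu_{t-1})$, so that $c_a=\Sigma_t^{1/2}\one_a$ and $x_\ba=\Sigma_t^{1/2}\one_\ba$. Since $\mathbf N_t\preceq\Sigma_t^{-1}$, Lemma~\ref{lem:exp}(i) gives
\begin{equation}\label{eq:shared}
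\sum_{s<t}g_t(\ba_s)=\tr\big(\Sigma_t^{1/2}\mathbf N_t\Sigma_t^{1/2}H\big)\le r_t .
\end{equation}

\emph{Step 3: observations that GP-TS missed.} Let $\nu_e$ be the sum of $\nu_{ij}$ over the pairs of super arms exactly one of which contains $e$. Two super arms differ in at most $2K$ base arms, so the Cauchy--Schwarz inequality gives
\[
g_t(a)=\sum_{i<j}\nu_{ij}\langle c_a,x_{ij}\rangle^2\le2K\sum_{e\in\A_t}\nu_e\,\Sigma_t(a,e)^2 .
\]
Let $\ba_t^*$ be the optimal super arm in round $t$. By \eqref{eq:stein},
\[
\nu_e=\big(\Sigma_t^{-1/2}H\Sigma_t^{-1/2}\big)(e,e)=\E\big[(\Sigma_t^{-1/2}z)_e\,\one\{e\in\ba_t^*\}\mid\F_t\big].
\]
Given $\F_t$, the variable $(\Sigma_t^{-1/2}z)_e$ is centered normal with variance at most $\tau^{-2}+n_t(e)$, and $\ba_t$ has the same law as $\ba_t^*$. With $R_0=\sqrt{2\log(1/\delta)}$, it follows that
\[
\nu_e\le\sqrt{\tau^{-2}+n_t(e)}\,\big(R_0\,\Pb(e\in\ba_t\mid\F_t)+\delta\big).
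\]
Given $\F_t$, the choice $\ba_t$ is independent of the copy. Inside expectations we may therefore replace $\Pb(e\in\ba_t\mid\F_t)$ by $\one\{e\in\ba_t\}$. The terms containing $\delta$ total at most $4v^2N^3T^{5/2}\delta/\tau\le C/(\tau T)$. Lemma~\ref{lem:future} then yields
\[
\sum_{s<t\le T}\E g_t(\bb_s\setminus\ba_s)\le\frac{CK^2R_0\log^2(2T)}{\tau^2}\sum_{s\le T}\E\sum_{a\in\bb_s\setminus\ba_s}\frac1{\sqrt{1+n_s(a)}}+\frac C{\tau T}.
\]
Since $\Sigma_s\succeq\tau^2(I+\mathbf N_s)^{-1}$, the innermost sum is at most $\sqrt K\,\tau^{-1}\|x_{\bb_s}-x_{\ba_s}\|$, in the coordinates of round $s$.

Apply Lemma~\ref{lem:anti}, conditionally on $\F_s$, to $\bb_s$ and to $\ba_s^*$, which has the law of $\ba_s$. With $\rho\le r$ and the triangle inequality, we get
\[
\sum_{s\le T}\E\|x_{\bb_s}-x_{\ba_s}\|\le6R(\Rc'+\Rc+T\delta).
\]
Since $K^{5/2}R_0R\log^2(2T)\le C\Lambda^3$, there is a number $W\le C\Lambda^3\tau^{-3}$, not depending on $L$, such that
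\begin{equation}\label{eq:missed}
\sum_{s<t\le T}\E g_t(\bb_s\setminus\ba_s)\le W(\Rc+\Rc'+1/T).
\end{equation}

\emph{Step 4: conclusion.} Choose $L=2Q(1+W)$. Inserting \eqref{eq:shared} and \eqref{eq:missed} into \eqref{eq:sum} gives
\[
\Rc\le Q(\Rc'+T\delta)+\tfrac12(\Rc+\Rc'+1/T).
\]
By \eqref{eq:union}, $\Rc$ is finite. So \eqref{eq:slow} gives $\Rc\le(2Q+1)L\,\BR^\pi(T)+C/T$. Finally $(2Q+1)L\le C\Lambda^7\tau^{-3}$, and $\pi$ was arbitrary.
\end{proof}

\subsection{Arbitrary kernels}

\begin{proof}[Proof of Theorem~\ref{thm:tg}]
We allow $U_t(\ba_t)$ to fall short of its maximum by $\delta$ in expectation. This covers the Monte Carlo version. Indeed, each sample has second moment at most $v^3K^2$, so with $S$ samples the expected shortfall is at most $TNv^{3/2}K/\sqrt S$. Thus $S=\lceil v^3(2NT)^{12}\rceil$ suffices.

Let $\F_t$ now be the history of GP-TG before $\Sc_t$ is shown. Let $\bar r_t$ be the expectation of $r$ for the posterior given $\F_t$ and an independent family drawn from $\D$. Put $G_t=\E\,\bar g_t(\ba_t)$ and $\Rc=\sum_{t\le T}\bar r_t<\infty$.

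Lemma~\ref{lem:exp}(iii) gives $G_t\le(1+vK)(\bar r_t-\bar r_{t+1})$. Summation by parts then gives
\begin{equation}\label{eq:abel}
\sum_{t\le T}tG_t\le(1+vK)\,\Rc .
\end{equation}

For a family $\Sc$ and $\ba\in\Sc$, define
\[
\Delta_t(\ba)=\max_{\ba'\in\Sc}\mu_{t-1}(\ba')-\mu_{t-1}(\ba),\qquad
\Psi_t(\Sc)=\max_{\ba\in\Sc}\big(t\bar g_t(\ba)-\Delta_t(\ba)\big).
\]
Both are nonnegative. The selection rule says that
\begin{equation}\label{eq:rule}
\E\Psi_t(\Sc_t)+\E\Delta_t(\ba_t)\le tG_t+\delta .
\end{equation}
The conditional regret in round $t$ is $\rho+\Delta_t(\ba_t)$, and $\rho\le r$. Hence
\begin{equation}\label{eq:tg}
\BR^{\text{GP-TG}}(T)\le(2+vK)\,\Rc+T\delta .
\end{equation}

It remains to bound $\Rc$. Fix a policy $\pi$ with $B=\BR^\pi(T)<\infty$, and put $L=2Q(1+vK+5R^2)$. Run $\pi$ on the same $f$ with fresh families $\Sc_i'$ and fresh noise. Let $\bb_i$ be its choice in round $i$, and let $\varrho_i$ be its expected regret in that round.

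Fix $t$. Among the first $\lceil t/L\rceil$ rounds there is a round $j$ with $\varrho_j\le LB/t$, and $j-1\le t/L$. Apply \eqref{eq:key}, conditionally on $\F_t$ and $\Sc_j'$, to the first $j-1$ rounds of $\pi$. The family $\Sc_j'$ is independent of these rounds and of $\F_t$ jointly, so
\[
\bar r_t\le Q\Big(\frac{LB}t+\sum_{i<j}\E\,\bar g_t(\bb_i)+\delta\Big).
\]
We have $\E\Psi_t(\Sc_i')=\E\Psi_t(\Sc_t)$. By \eqref{eq:rule} and Lemma~\ref{lem:anti}, applied conditionally on $\F_t$ and $\Sc_i'$,
\[
t\,\E\,\bar g_t(\bb_i)\le\E\Psi_t(\Sc_i')+\E\Delta_t(\bb_i)\le tG_t+5R^2(\varrho_i+\bar r_t+\delta).
\]
Since $L\ge5R^2$ and $\sum_{i<j}\varrho_i\le B$, the last two displays give
\[
\bar r_t\le Q\Big(\frac{2LB}t+\frac{tG_t+5R^2\bar r_t}L+2\delta\Big).
\]
Sum over $t$. By \eqref{eq:abel} and the choice of $L$, the middle term contributes at most $\Rc/2$. Therefore
\[
\Rc\le4QL(1+\log T)B+4QT\delta.
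\]
Insert this into \eqref{eq:tg} and use $KQL(1+\log T)\le C\Lambda^6$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop}]
(i) Take independent arms with $f(0)\sim\Nc(0,\tau^2)$ and $f(a)\sim\Nc(-2\sqrt{\log T},1)$ for $a=1,\dots,T$. Always playing arm $0$ has regret at most
\[
T^2\,\E(f(1)-f(0))_+\le T^{2-2/(1+\tau^2)}\le T^{2\tau^2}.
\]

The GP-UCB schedule is $\beta_t=2\log(Nt^2/\sqrt{2\pi})$. The GP-BayesUCB schedule is given by $\bar\Phi(\sqrt{\beta_t})=(2\pi)^{\omega/2}/(2N^\omega t^\xi)$, with fixed $\xi>\omega>1$. In both cases $\beta_t=(b+o(1))\log T$ uniformly over $T/2\le t\le T$, for a constant $b>4$. Some arm $a\ge1$ is unplayed in each of these rounds, and its index $\sqrt{\beta_t}-2\sqrt{\log T}$ tends to infinity with $T$.

For large $T$, the following hold together with probability at least $1/2$:
\begin{itemize}
\item $f(0)\ge-2$, and $f(a)\le-3$ for all $a\ge1$;
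\item the posterior mean of arm $0$ never exceeds $4$ (by Doob's inequality, this fails with probability at most $1/16$).
\end{itemize}
On this event, the index of arm $0$ is at most $5$ once it has been played $\lceil T/2\rceil$ times, so it is not played again. Each of the other rounds costs at least $1$. The regret is therefore at least $\lfloor T/2\rfloor/2\ge T/5$.

(ii) Let $Z\sim\Nc(0,1)$, and give the three arms the values $Z/\sqrt T$, $-Z/\sqrt T$ and $Z-3\sqrt{\log T}$. Consider the policy that plays the third arm $q=\lceil T^{1/4}\rceil$ times and then commits to the better of the first two arms under the posterior. The posterior mean of $Z$ has variance $q/(q+1)$, so the regret is $O(q\sqrt{\log T}+\sqrt T/q)$.

The third arm is optimal with probability at most $T^{-4}$, so GP-TS ever plays it with probability at most $T^{-3}$. Until it does, GP-TS agrees with a process that draws $\hat Z_t$ from the posterior given $t-1$ noisy observations of $Z/\sqrt T$, and then plays according to the sign of $\hat Z_t$.

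In that process, $Z$ and $\hat Z_t$ are jointly Gaussian, each standard, with correlation at most $1/2$. Hence $\E[2|Z|\one\{Z\hat Z_t<0\}]\ge1/\sqrt{2\pi}$. By the Cauchy--Schwarz inequality the exceptional event removes only $o(1)$ from the total, so GP-TS has regret at least $\sqrt{T/(2\pi)}-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A projection game consists of a bipartite graph $(U,V,E)$, a label set for each side, and a map $\phi_{uv}$ from the labels of $u$ to those of $v$ for each edge. A labeling satisfies $uv$ if $\phi_{uv}$ maps the label of $u$ to that of $v$. The value of the game is the largest fraction of edges satisfied by one labeling.

We use the following published result (Arora et al., 1998; Raz, 1998; Feige, 1998). Given a 3-CNF formula of size $n_0$ and $\eta\in(0,1/2]$, one can construct in time $n_0^{O(\log(1/\eta))}$ a projection game on a biregular graph with $\eta^{-O(1)}$ labels. Its value is $1$ if the formula is satisfiable, and at most $\eta$ otherwise.

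Take $|V|$ copies of $U$ and $|U|$ copies of $V$, and place the game between every pair of copies. This preserves the value and biregularity, so we may assume $|U|=|V|$.

\emph{The instance.} Let $m=\lceil\log n_0\rceil^b$ for a fixed integer $b>c/\varepsilon$, and let $\eta=1/(256m^2)$. For each vertex and each of its labels, create a \emph{road} consisting of $m$ consecutive segments. Each segment has two parallel base arms.

In each round, draw $uv\in E$ uniformly. A super arm picks a label $l$ of $u$, and then one base arm in every segment of the roads $(u,l)$ and $(v,\phi_{uv}(l))$. These are the source--sink paths of a directed acyclic graph, and $K=2m$. Set $T=m|U|$.

The best value along a road has mean $m/\sqrt\pi$ and is a $\sqrt m$-Lipschitz function of $f$. Let $\omega_w$ be its largest absolute deviation from $m/\sqrt\pi$ over the roads at vertex $w$. Gaussian concentration gives $\E\omega_w=O(\sqrt{m\log m})$. The optimal value in a round is within $\omega_u+\omega_v$ of $2m/\sqrt\pi$.

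\emph{Satisfiable formulas.} Use only the roads of a satisfying labeling. On the first $2q$ visits to a vertex, where $q=\lceil\sqrt m\,\rceil$, observe each base arm of its road $q$ times. Afterwards, choose the larger posterior mean in each segment. The expected loss per segment is $1/\sqrt\pi$ during exploration, and $(1-\sqrt{q/(q+1)})/\sqrt\pi\le1/q$ afterwards. Hence
\[
\BR^*(T)\le4|U|qm+2Tm/q+O(T\sqrt{m\log m})=O(T\sqrt{m\log m}).
\]

\emph{Unsatisfiable formulas.} Consider any policy and any round. Call a road known if it has been used before. Each side has at most $T=m|U|$ known roads. So at most $1/8$ of the vertices on each side are \emph{heavy}, meaning that they have more than $8m$ known roads. By biregularity, the new edge has a heavy endpoint with probability at most $1/4$.

Label each remaining vertex by a uniformly random known road, or arbitrarily if it has none. An edge with no heavy endpoint and a compatible pair of known roads is then satisfied with probability at least $1/(64m^2)$. The fraction of such edges is therefore at most $64m^2\eta=1/4$.

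Thus, with probability at least $1/2$, every feasible path uses an unknown road. The conditional expected reward on an unknown road is zero. The expected reward of the round is therefore at most $\frac32m/\sqrt\pi+O(\sqrt{m\log m})$. For large $m$, this gives $\BR^*(T)\ge Tm/4$.

\emph{The decision procedure.} The instance has size $n_0^{O(\log\log n_0)}$. Since $b\varepsilon>c$, the assumed policy has regret $o(Tm)$ when the formula is satisfiable. Otherwise its regret is at least $Tm/4$.

We can simulate the policy and compute its realized regret, which has second moment $O(T^2m^2)$. The policy reads only polynomially many bits of the rewards, and these can be sampled with negligible error. By Chebyshev's inequality, a constant number of simulations distinguishes the two cases with probability at least $2/3$.
\end{proof}

\end{document}
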